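# Section-Ranging Hashing: Exact Maximum Inner Product Search in Time $n^{\varepsilon}$ with Polynomial Space in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan et al. (2018) improved hashing for maximum inner product search (MIPS) by splitting a dataset into sub-datasets and normalizing each one separately. Their guarantee is for approximate answers and depends on the norms of the items. We show that a different way of splitting and normalizing gives *exact* answers with an arbitrarily small query exponent, on every dataset of $n$ real vectors in dimension $d=O(\log n)$. For all constants $\varepsilon,\gamma>0$, an index of polynomial size answers all but an $n^{-\gamma}$ fraction of the queries in any given convex body in time $O(n^\varepsilon)$. For $d=o(\log n)$ and any log-concave query distribution, space $n^{1+o(1)}$ and expected query time $n^{o(1)}$ suffice. Both indexes always return the correct answer, and both also solve exact Euclidean nearest neighbor search. Under the Orthogonal Vectors Hypothesis, such running times cannot hold for all queries.

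## 1 Introduction

Let $\mathcal S\subset\mathbb R^d$ be a dataset of $n$ items. For a query $q\in\mathbb R^d$, MIPS asks for
$$x^\star\in\arg\max_{x\in\mathcal S}q^\top x .$$

Hashing methods for MIPS include L2-ALSH (Shrivastava and Li, 2014), SIMPLE-LSH (Neyshabur and Srebro, 2015) and NORM-RANGING LSH (Yan et al., 2018). They are evaluated by how well they retrieve the true top items. Their theory, however, only promises an item within a factor $c<1$ of the best, and the query exponent tends to 1 as $c\to1$.

Indexes with exact guarantees on arbitrary data scale badly with the dimension. Fast queries take space $n^{\Theta(d)}$ (Clarkson, 1988; Meiser, 1993), and near-linear space gives query time $n^{1-\Theta(1/d)}$ (Matoušek, 1992). Under the Orthogonal Vectors Hypothesis, this barrier appears in every constructible superconstant dimension (Saha et al., 2026).

We prove that, up to logarithmic dimension, only a tiny set of queries is responsible for the barrier. The items may have any norms, any precision and any gaps between their scores.

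| Dimension | Queries | Space | Query time | Reference |
|---|---|---|---|---|
| any | all | $n^{O(d)}$ | $d^{O(1)}\log n$ | Meiser |
| constant | all | near-linear | $n^{1-\Theta(1/d)}$ | Matoušek |
| $o(\log n)$ | log-concave | $n^{1+o(1)}$ | $n^{o(1)}$ expected | Corollary 1 |
| $O(\log n)$ | uniform in a convex body | $n\,2^{O(d)}$ | $O(n^\varepsilon)$ expected | Theorem 1 |
| $O(\log n)$ | all but an $n^{-\gamma}$ fraction | $n^{O(1)}$ | $O(n^\varepsilon)$ | Theorem 2 |

The last index does not need to know the query distribution. It is fast for every distribution whose density is at most polynomially larger than the uniform one. This includes adversarial queries perturbed by noise of constant relative size.

We call the method SECTION-RANGING HASHING. A *section* of an item is the set of queries on which it nearly beats a random sample of the dataset. We group items with similar sections, normalize each group by its own linear map, and hash the query by rounding its coordinates. The main step is to show that a query finds a nonempty bucket in very few groups, which allows us to recurse.

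## 2 Exact MIPS and Hashing

### 2.1 Setting

We allow affine scores $f_x(q)=q^\top x+b_x$. MIPS is the case $b_x=0$, and Euclidean nearest neighbor search is the case $b_x=-\|x\|^2/2$. Duplicate items are merged, so ties occur only on a set of volume zero.

We work on a real RAM with the floor operation. A convex body is a compact convex set with nonempty interior. Each index is built for queries in a convex body, and queries outside it are answered by a linear scan. We assume that $n$ is large, since otherwise a linear scan suffices.

### 2.2 Earlier work

Building on Williams (2018) and Chen (2018), Saha et al. (2026) showed that the offline version of exact MIPS needs time $n^{2-o(1)}$ in superconstant dimension under the Orthogonal Vectors Hypothesis. Splitting the dataset into small blocks transfers this to indexes. Already for $d=\log\log n$, polynomial preprocessing cannot give time $n^{1-\Omega(1)}$ on all queries.

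Faster exact search is known for data of low intrinsic dimension (Karger and Ruhl, 2002; Dasgupta and Sinha, 2013). Query distributions have been exploited in the plane (Arya et al., 2007), and under the promise that a good partition tree exists (Khanna et al., 2026). Grid hashing with space $n2^{O(d)}$ is classical for *approximate* near neighbors (Indyk and Motwani, 1998). We know of no published index with the bounds of Theorems 1 and 2 for exact search on arbitrary data.

Several of our tools come from elsewhere:

- The random pivots follow Clarkson and Shor (1989).
- Sections of convex functions and their engulfing property are studied by Caffarelli and Gutiérrez (1996).
- Lemmas 2 and 3 are in the tradition of Macbeath regions and economic cap coverings (Bárány and Larman, 1988; Arya et al., 2017; Pafis, 2026). The usual arguments there lose at least a factor $2^{\Theta(d)}$, which our query time cannot afford.
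- To avoid that loss we shrink convex sets only slightly, as in Naszódi (2019). We also trade a constant dilation for a small covering exponent, as Rothvoss and Venzin (2022) do for lattice problems.

### 2.3 Rounding in isotropic position

We use one deep result. Let $B=-B$ be a convex body in $\mathbb R^d$ whose uniform distribution has identity covariance. There is an absolute constant $C$ such that, for every integer $1\le k\le d$, the Euclidean ball of radius
$$\frac{\sqrt k}{C\,(d/k)\ln(e+d/k)} \tag{1}$$
is covered by $2^k$ translates of $B$. This follows from Theorem 16 of Giannopoulos and Milman (2014), because $B$ contains its $L_q$-centroid bodies. That theorem assumes bounded isotropic constants, which Klartag and Lehec (2025) proved.

**Lemma 1.** *Let $B=-B$ be a convex body and $0<a\le1$. There is a parallelepiped $\Pi=-\Pi$ such that $2\Pi$ is covered by $2^{\lceil ad\rceil}$ translates of $B$ and $\operatorname{vol}\Pi\ge(c_0a^2)^d\operatorname{vol}B$. Here $c_0>0$ is absolute.*

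*Proof.* Apply a linear map so that $B$ has identity covariance. For $k=\lceil ad\rceil$, the radius (1) is at least $c_1a^2\sqrt d$ with $c_1>0$ absolute. Let $\Pi$ be the centered cube of side $c_1a^2$. Then $2\Pi$ lies in that ball. By Markov's inequality, half of $B$ lies in the ball of radius $\sqrt{2d}$, so $\operatorname{vol}B\le 2^{O(d)}$. This gives the volume bound. ∎

The *grid* of $\Pi$ is the lattice tiling by its translates, which we call *cells*. A cell containing $q$ is found by one matrix multiplication and coordinatewise rounding.

## 3 Section-Ranging Hashing

We first explain why sections replace norms. We then give the algorithm and analyze it.

### 3.1 From norms to sections

Add the same long vector to every item. No answer changes, but all norms become nearly equal, and for almost every query the ratio of any two scores tends to 1. Norms and approximation ratios therefore carry no information about this instance. We use only differences of scores.

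Fix an integer $L$ with $3\le L\le(\ln n/\ln\ln n)^{1/2}$, and put
$$T=n^{1/L^2},\qquad r=T^L=n^{1/L},\qquad a=\min\Big\{\frac14,\frac{\ln T}{d}\Big\},\qquad K=\frac8a,\qquad \beta=aK^{-L}.$$
The index has $L$ levels. Each level reduces the number of candidates by a factor $r$ and loses a factor $T^{O(1)}$. We will use
$$T\ge\ln n,\qquad (1+a)^d\le e^{ad}\le T,\qquad (1-a)^d\ge T^{-2},\qquad (1-2a)^d\ge T^{-4}. \tag{2}$$

One level takes a convex body $A$ of queries and a nonempty set $X\subseteq\mathcal S$. For measurable $E\subseteq\mathbb R^d$, not necessarily inside $A$, write $\nu(E)=\operatorname{vol}E/\operatorname{vol}A$.

Given a set of *pivots* in $X$, let $F(q)$ be the largest score of a pivot. For every other item $x\in X$ define
$$W_x=\{q\in A: f_x(q)\ge F(q)\},\qquad g_x=F-f_x-\min_A(F-f_x).$$
The *sections* of $x$ are the convex sets
$$S_x(h)=\{q\in A:g_x(q)\le h\},\qquad h\ge0 .$$
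The item $x$ can be an answer only on $W_x$. If $W_x$ is nonempty, it is one of the sections.

Each $g_x$ is convex and has minimum 0 on $A$. Each difference $g_y-g_x$ is *affine*, because $F$ cancels. Contracting toward a minimizer of $g_x$ shows that
$$S_x(h)\text{ contains a translate of }t^{-1}S_x(th)\quad\text{for all }t\ge1. \tag{3}$$
In particular, $\nu(S_x(h))$ is continuous for $h>0$.

Let $h_x^0$ be the least $h\ge0$ with $\nu(S_x(h))\ge1/r$, and put $V_x=S_x(h_x^0)$. An item with $W_x\neq\emptyset$ is *heavy* if $V_x\subseteq W_x$, and *light* otherwise. A light item has $h_x^0>0$, $W_x\subseteq V_x$ and $\nu(V_x)=1/r$.

For a light item, consider the ratios $\nu(S_x(K^{i+1}h_x^0))/\nu(S_x(K^ih_x^0))$ for $0\le i<L$. Their product is at most $r=T^L$. We can therefore choose a *height* $h_x=K^ih_x^0$, with $0\le i<L$, such that
$$\nu(S_x(Kh_x))\le T\,\nu(S_x(h_x)). \tag{4}$$

Finally, the Macbeath region of $x$ at a point $z$ is
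$$M_x(z)=S_x(h_x)\cap\big(2z-S_x(h_x)\big).$$
It is symmetric about $z$, and it is nonempty only if $z\in S_x(h_x)$.

### 3.2 The algorithm

**Algorithm 1: Index building, one level**

*Input:* a convex body $A$ and an item set $X$.

1. Draw $\lceil r^2\rceil$ pivots independently and uniformly from $X$. Discard the other items with $W_x=\emptyset$.
2. Divide the light items into *classes*. Class $v\in\{1/r,2/r,4/r,\dots\}$ holds those with $v\le\nu(S_x(h_x))<2v$.
3. For each nonempty class $v$, draw $\lceil T^2(\ln r)/v\rceil$ independent uniform *anchors* in $A$. Assign each item $x$ of the class to the first anchor $z$ with $\nu(M_x(z))\ge(a/2)^dv$. The items assigned to one anchor form a *sub-dataset*.
4. For each nonempty sub-dataset, with anchor $z$, take a member $x_0$ of least height and put $B=M_{x_0}(z)-z$. Apply Lemma 1 to $\beta B$ to get a grid. Store each member $x$ in the bucket of every cell that meets $W_x$.
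5. Put the heavy and unassigned items in a *residual bucket*, whose cell is all of $A$.

Each sub-dataset thus has its own hash table. Only nonempty buckets are stored. We denote a bucket by its cell $P$ and its contents by $X_P$.

The full index is a tree whose root holds $\mathcal S$ and the given convex body. A node $(A,X)$ has a child $(A\cap P,X_P)$ for each bucket. A node is a leaf if its depth is $L$ or its region has volume zero.

**Algorithm 2: Query processing**

*Input:* a node $(A,X)$ and a query $q\in A$.

1. At a leaf, score all of $X$.
2. Otherwise, score the pivots and hash $q$ in every table. Recurse into each nonempty bucket found, including the residual bucket.
3. Return the best item scored.

Every maximizer $x\in X$ is either a pivot or satisfies $q\in W_x$. In the second case it lies in a bucket that is probed. By induction, Algorithm 2 scores every maximizer, for every $q\in A$ and every outcome of the random choices.

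### 3.3 Analysis of one level

Fix the pivots and a class $v$. For $z\in A$ let
$$N(z)=\bigcup\big\{S_x(4h_x): x\text{ in class }v,\ z\in S_x(4h_x)\big\}.$$
The next lemma says that this union is typically not much larger than a single section. The bound does not depend on the number of items or on how much their heights vary.

**Lemma 2.** *For $z$ uniform in $A$, $\ \mathbb E\,\nu(N(z))\le4T^6v$.*

*Proof.* Suppose $u$ lies in $S_x(4h_x)$ for some $x$ in the class. Let $y(u)$ be such an item of greatest height, with ties broken in a fixed order. Let $\Omega$ be the set of triples $(z,z',u)$ for which $y=y(u)$ is defined and $z,z'\in S_y(Kh_y)$. Fixing $u$ and applying (4) gives
$$(\nu\otimes\nu\otimes\nu)(\Omega)\le(2Tv)^2 .$$

Now fix $z$ and $z'\in N(z)$. Both lie in $S=S_x(4h_x)$ for some $x$ in the class. We claim that $(z,z',u)\in\Omega$ for every
$$u\in(1-2a)S+az+az'.$$

By convexity $u\in S$, so $y=y(u)$ is defined and $h_y\ge h_x$. Also $u=(1-a)w+az$ for some $w\in S$. The affine function $\Delta=g_y-g_x$ satisfies
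$$\Delta(u)\le g_y(u)\le4h_y,\qquad \Delta(w)\ge-g_x(w)\ge-4h_y .$$
Therefore
$$g_y(z)=\frac{\Delta(u)-(1-a)\Delta(w)}{a}+g_x(z)\le\frac{4(2-a)h_y}{a}+4h_y=Kh_y .$$
The same argument applies to $z'$, which proves the claim.

By (2), these points $u$ have measure at least $(1-2a)^dv\ge vT^{-4}$. Fubini's theorem now gives $vT^{-4}\,\mathbb E\,\nu(N(z))\le(2Tv)^2$. ∎

The next lemma shows that one normalization suits a whole sub-dataset.

**Lemma 3.** *Let $x$ belong to a sub-dataset with anchor $z$ and body $B$. Then $V_x+\beta B$ is contained in a translate of $(1+a)V_x$. It is also contained in $(1+\beta)N(z)-\beta z$.*

*Proof.* Let $\Delta=g_x-g_{x_0}$ and $b\in B$. We have $z\in S_x(h_x)$, $z\pm b\in S_{x_0}(h_{x_0})$ and $h_{x_0}\le h_x$. Hence $\Delta(z)\le h_x$ and $\Delta(z-b)\ge-h_x$. Since $\Delta$ is affine,
$$g_x(z+b)=2\Delta(z)-\Delta(z-b)+g_{x_0}(z+b)\le4h_x .$$
Thus $z+B\subseteq S$, where $S=S_x(4h_x)$.

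Since $4h_x\le K^Lh_x^0$, (3) shows that $V_x$ contains a translate of $K^{-L}B$. So $\beta B$ lies in a translate of $aV_x$, and the first claim follows from convexity.

For the second claim, note that $V_x\subseteq S\subseteq N(z)$. Hence
$$V_x+\beta B\subseteq S+\beta(S-z)=(1+\beta)S-\beta z\subseteq(1+\beta)N(z)-\beta z. \qquad ∎$$

**Lemma 4.** *Algorithm 1 creates $O(r^2)$ hash tables. There are $\Lambda=O(T^{12})$ and $\Gamma=a^{-O(Ld)}$, independent of $A$ and $X$, such that*
$$\mathbb E\sum_P\nu(P)\le\Lambda,\qquad \mathbb E\sum_P\nu(P)\,|X_P|\le\frac{\Lambda|X|}{r},\qquad \sum_P|X_P|\le\Gamma|X|. \tag{5}$$
*The sums run over all nonempty buckets.*

*Proof.* There are $O(\ln r)$ classes and $O(T^2r\ln r)$ anchors. The latter is $O(r^2)$, since $\ln r\le T$ and $T^3\le r$.

*The residual bucket.* For a query without ties, the expected number of items that beat every pivot is at most
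$$\sum_{i=1}^{|X|}(1-i/|X|)^{r^2}\le|X|/r^2 .$$
So $\mathbb E\sum_x\nu(W_x)\le|X|/r^2$. A heavy item has $\nu(W_x)\ge1/r$, so the expected number of heavy items is at most $|X|/r$.

Let $x$ be a light item of class $v$, and put $S=S_x(h_x)$. We use the averaging identity of Stein (1956):
$$\int_S\operatorname{vol}M_x(z)\,dz=2^{-d}(\operatorname{vol}S)^2 .$$
It gives a point $z_0\in S$ with $\nu(M_x(z_0))\ge2^{-d}v$.

For $w\in S$ put $z=(1-a)w+az_0$. The set $(1-a)w+aM_x(z_0)$ lies in $S$ and is symmetric about $z$. Hence $\nu(M_x(z))\ge(a/2)^dv$. Such points $z$ have measure at least $(1-a)^dv\ge v/T^2$, so $x$ stays unassigned with probability at most $e^{-\ln r}=1/r$.

The residual bucket therefore contributes at most 1 and $2|X|/r$ to the two expectations in (5).

*The cells of one item.* Let $x$ lie in a sub-dataset whose grid comes from $\Pi$. Every cell that stores $x$ lies in $V_x+2\Pi$. By Lemmas 1 and 3,
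$$\nu(V_x+2\Pi)\le2^{\lceil ad\rceil}\,\nu(V_x+\beta B)\le\frac{2^{\lceil ad\rceil}(1+a)^d}{r}\le\frac{\min\{2T^2,4^d\}}{r}.$$
The cells of one grid have disjoint interiors, so summing over $x$ proves the second bound in (5).

Moreover, $\nu(B)\ge(a/2)^d/r$, and so $\nu(\Pi)\ge(c_0a^3\beta/2)^d/r$. Thus $x$ is stored in at most $(8/(c_0a^3\beta))^d=a^{-O(Ld)}$ cells. This proves the third bound.

*The cells of one table.* All nonempty cells of the table with anchor $z$ lie in $\bigcup_xV_x+2\Pi$, where $x$ ranges over its sub-dataset. By Lemma 1 and the second part of Lemma 3, their total measure is at most
$$2^{\lceil ad\rceil}(1+\beta)^d\,\nu(N(z))\le2T^2\nu(N(z)).$$
The map $N$ is fixed before the anchors are drawn. By Lemma 2, class $v$ therefore contributes at most
$$\lceil T^2(\ln r)/v\rceil\cdot2T^2\cdot4T^6v=O(T^{10}\ln r)$$
in expectation. Summing over the $O(\ln r)$ classes proves the first bound. ∎

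### 3.4 Query time and space

**Theorem 1.** *Let $\mathcal S$ be any set of at most $n$ items in $\mathbb R^d$, let $A$ be a convex body, and let $(\ln n)^{-1/3}\le\varepsilon\le1$. There is an index of size*
$$n\Big(2+\frac{d}{\varepsilon^2\ln n}\Big)^{O(d/\varepsilon^2)}$$
*that answers every $q\in A$ exactly. For $q$ uniform in $A$, the expected query time is $d^{O(1)}\cdot O(n^\varepsilon)$. The expectation is over the query and the construction, and all constants are absolute.*

*Proof.* Correctness was shown in Section 3.2.

By (5), the item sets at depth $i$ have total size at most $\Gamma^in$. The pivots, grid matrices and cell names take $O(d^2)$ words per stored item. The space is therefore $n\,a^{-O(L^2d)}$.

A query visits a node only if it lies in that node's region. Each region of positive volume is a convex body, so Lemma 4 applies at every internal node, conditionally on its ancestors. Induction on the depth gives two bounds:

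- The expected number of nodes visited at depth $i$ is at most $\Lambda^i$.
- The expected number of items scored at depth $L$ is at most $n(\Lambda/r)^L=\Lambda^L$.

Leaves of volume zero are visited with probability zero. An internal node scores $O(r^2)$ pivots and performs $O(r^2)$ lookups. By binary search among the stored cells, a lookup takes time $O(d^2+d\log(\Gamma n))=(dT)^{O(1)}$. The expected query time is thus
$$d^{O(1)}\,r^2\,T^{O(L)}=d^{O(1)}n^{O(1/L)}.$$
Take $L=\lceil C'/\varepsilon\rceil$ for a large absolute constant $C'$. This is admissible for large $n$, and $1/a=\max\{4,L^2d/\ln n\}$ gives the stated size. ∎

**Corollary 1.** *Theorem 1 holds for queries drawn from any log-concave density $\varphi$. Space and time grow by a factor $O(d+\ln n)$, and each query evaluates $\varphi$ once. In particular, for $d=o(\log n)$, space $n^{1+o(1)}$ and expected query time $n^{o(1)}$ suffice.*

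*Proof.* Take $\varphi$ upper semicontinuous, and translate so that its maximum is at 0. Write $\varphi=\varphi(0)e^{-\psi}$. Build an index for each convex body $A_j=\{\psi\le j\}$, where $1\le j\le J=\lceil2d+2\ln n\rceil$. A query uses the first $A_j$ that contains it, and scans the dataset if there is none.

Convexity gives $\psi(2q)\ge2\psi(q)$, so $\int e^{-\psi/2}\le2^d\int e^{-\psi}$. That is, $\mathbb Ee^{\psi/2}\le2^d$. A scan therefore has probability at most $2^de^{-J/2}\le1/n$.

On the queries that use $A_j$, the density is at most $\varphi(0)e^{1-j}\le e/\operatorname{vol}A_j$. So each index contributes at most $e$ times the time bound of Theorem 1.

For the last claim take $\varepsilon=(d/\ln n)^{1/3}$. Then $d/\varepsilon^2=\varepsilon\ln n$, and the size in Theorem 1 is $n^{1+O(\varepsilon)}$. ∎

## 4 Extension to Unknown Query Distributions

Theorem 1 allows a set of relative volume about $n^{-1/2}$ on which queries take time $\sqrt n$, and a different distribution could concentrate there. We now make the slow set smaller than any prescribed inverse polynomial, while keeping the query exponent $\varepsilon$.

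When a query would probe too many buckets or items, it does not branch. It moves to a single smaller region and starts that level again.

**Theorem 2.** *Fix constants $\kappa,\gamma,\varepsilon>0$. Let $\mathcal S$ be any set of at most $n$ items in dimension $d\le\kappa\ln n$, and let $A$ be a convex body. There is an index of size $n^{O(1)}$ that answers every $q\in A$ exactly. It takes time $O(n^\varepsilon)$ on every query outside an exceptional set $E\subseteq A$, and*
$$\mathbb E\operatorname{vol}E\le n^{-\gamma-1}\operatorname{vol}A .$$
*In particular, $\operatorname{vol}E\le n^{-\gamma}\operatorname{vol}A$ with probability at least $1-1/n$ over the construction.*

*Proof.* Take $L=\lceil C'/\varepsilon\rceil\ge3$ for a large absolute constant $C'$. Then $a$ is bounded below by a constant, so $\Gamma=n^{O(1)}$. Put $\Theta=4\Lambda T^2$, and let $J$ be a constant chosen below.

*Construction.* At a node $(A',X)$, run Algorithm 1. Give each bucket the weight
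$$\omega_P=1+r|X_P|/|X|,$$
and *mark* it independently with probability $\min\{1,T\omega_P/\Theta\}$. By (5), the expected total volume of the marked cells, relative to $A'$, is at most
$$(T/\Theta)\cdot2\Lambda=1/(2T). \tag{6}$$

Each bucket gives an *ordinary* child $(A'\cap P,X_P)$. Each marked bucket also gives a *restart* child $(A'\cap P,X)$, which keeps all the items. A node has type $(i,j)$ if its path from the root has $i$ ordinary steps and $j$ restarts. It is a leaf if $i=L$, if $j=J$, or if its region has volume zero.

The item sets of the children have total size at most $\Gamma|X|+\Gamma|X|^2\le2\Gamma n|X|$. The depth is at most $L+J$, so the index has polynomial size.

*Queries.* The *load* of $q$ at an internal node is the total weight of the buckets it hashes to, including the residual bucket. There are three cases.

1. If the load is at most $\Theta$, proceed as in Algorithm 2.
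2. If the load exceeds $\Theta$ and one of these buckets is marked, move to the restart child of one such bucket.
3. Otherwise, scan $X$.

Each case preserves correctness.

*The exceptional set.* Let $E$ consist of the queries that reach case 3, a leaf with $j=J$, or a leaf of volume zero. By (5) and (6), the regions of type $(i,j)$ have expected total volume, relative to $A$, at most
$$\binom{i+j}{i}\Lambda^i(2T)^{-j}\le(2\Lambda)^iT^{-j}.$$
If the load of a fixed query exceeds $\Theta$, none of its buckets is marked with probability at most $e^{-T}$. Hence
$$\frac{\mathbb E\operatorname{vol}E}{\operatorname{vol}A}\le(L+1)(2\Lambda)^L\big(T^{-J}+(J+1)e^{-T}\big).$$
Since $T=n^{1/L^2}$, a suitable $J=O(L^2(\gamma+1))$ makes this at most $\frac12n^{-\gamma-1}$ for large $n$.

*Time outside $E$.* On entering an internal node, the query follows a single path of fewer than $J$ restarts and then reaches case 1. By the definition of the weights, it then enters at most $\Theta$ children, holding at most $\Theta|X|/r$ items in total.

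So it visits $O(J\Theta^L)$ nodes, and it scores at most $n(\Theta/r)^L=\Theta^L$ items in leaves. Each node costs $r^2(dT)^{O(1)}$. The total time is $n^{O(1/L)}=O(n^\varepsilon)$. ∎

**Corollary 2.** *In the setting of Theorem 2, one index of polynomial size has expected query time $O(n^\varepsilon)$ under every distribution that puts mass at most $1/n$ outside $A$ and has density at most $n^\gamma/\operatorname{vol}A$ on $A$.*

*Proof.* Fix an index with $\operatorname{vol}E\le n^{-\gamma-1}\operatorname{vol}A$. Switch to a linear scan if $q\notin A$ or the time bound is exceeded. This happens with probability at most $2/n$ and costs $O(dn)$. ∎

For example, let $q=q_0+\sigma\xi$, where $\xi$ is standard Gaussian, $\sigma>0$ is a constant and $\|q_0\|\le\sqrt d$. Let $A$ be the ball of radius $\sqrt d+\sigma(\sqrt d+\sqrt{2\ln n})$. Then $q\notin A$ with probability at most $1/n$. The density times $\operatorname{vol}A$ is at most
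$$\Big(\sqrt e\,\big(1+1/\sigma+\sqrt{2\ln n/d}\big)\Big)^d=n^{O(1)}.$$
So Corollary 2 applies, even if an adversary chooses $q_0$ after seeing the index.

**Corollary 3.** *In the setting of Theorem 2, there is an index of polynomial size that returns the exact top $k$ items for every $q\in A$ and every $k$. Outside a set of relative volume $n^{-\gamma}$, it takes time $O(kn^\varepsilon)$.*

*Proof.* Break ties in a fixed order. The queries induce $n^{O(d)}$ rankings, since the ranking is constant on each face of an arrangement of at most $n^2$ hyperplanes.

For each power of two $m$ with $2\le m\le2n$, draw $O(md\ln n)$ random subsets of $\mathcal S$. Each keeps every item independently with probability $1/m$. In a fixed ranking, each of the top $m$ items is the best of a given subset with probability at least $1/(em)$. By a union bound, with high probability each of the top $m$ items of every ranking is the best of some subset.

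Index all $O(nd\ln n)$ subsets by Theorem 2, with parameters $\gamma+2$ and $\varepsilon/2$. With probability at least $1-1/n$, the union of their exceptional sets has relative volume at most $n^{-\gamma}$. Given $k$, query the subsets drawn for the least $m\ge k$, and return the best $k$ distinct answers. ∎

By doubling $k$, the same index reports all $k'$ items above a given score in time $O((1+k')n^\varepsilon)$, outside the exceptional set. This is halfspace range reporting.

## 5 Building the Index from Samples

Algorithm 1 was stated with exact volumes and covariances, but estimates suffice. Suppose we can sample uniformly from the root body $A$, test membership in it, and solve linear programs with the added constraint $q\in A$. For a cube these are ordinary linear programs.

Let $Z$ be the space bound multiplied by $n^{\gamma+2}$, with $\gamma=0$ for Theorem 1. Both indexes can be built with $Z^{O(1)}$ such calls and arithmetic operations, as follows.

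**Sampling.** Make a node a leaf if its estimated volume, relative to the root, is below $1/Z$. These leaves have total relative volume $O(n^{-\gamma-2})$, which affects neither theorem. All other regions can be sampled by rejection.

**Estimates.** Every volume threshold in Algorithm 1 is at least $(a/2)^d/r\ge Z^{-O(1)}$. So $Z^{O(1)}$ samples settle every volume comparison to within a factor 2, with failure probability $2^{-Z}$. They also give the covariance of each $B$ to within a factor 2. Choose $h_x^0$, $h_x$ and the class of $x$ from the empirical distribution of $g_x$, and halve the threshold in step 3. Then:

- Heavy items have $\nu(W_x)\ge1/(2r)$, and light items have $1/(2r)\le\nu(V_x)\le2/r$.
- Inequality (4) holds with $4T$ in place of $T$, and items of class $v$ have $v/2\le\nu(S_x(h_x))\le4v$.
- Every anchor that passes the exact test is accepted, and every accepted anchor has $\nu(M_x(z))\ge(a/2)^dv/4$.

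The proofs of Lemmas 1–4 go through with different absolute constants.

**Filling the buckets.** The cells that meet the convex set $W_x$ form a connected family. They can be listed by a search that tests the fewer than $3^d$ neighbors of each cell with one linear program each.

If the space or time budget for building is exceeded, we discard the index and use a linear scan. Correctness never depends on the estimates.

## 6 Conclusions

Partitioning a dataset and normalizing each part separately is enough to solve exact MIPS, provided the parts are chosen by their sections. For every dataset, log-concave queries can be answered in subpolynomial expected time with almost linear space throughout the range $d=o(\log n)$. For $d=O(\log n)$, polynomial space gives query time $n^\varepsilon$ outside a set of any prescribed inverse-polynomial volume.

These results are theoretical. The space exponents are large, and we have not run experiments. We also do not prove that the factor $2^{O(d)}$ in the space is necessary. Deciding this, and finding the best dependence on $\varepsilon$, remain open.
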